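# Universal Link Functions and Average Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that general additive algorithms, the family containing the Perceptron and Winnow, are universal for average margin bounds. Fix a symmetric convex instance domain and any on-line classification algorithm, possibly randomized and with unlimited memory. We construct one link function that reproduces the worst-case guarantee of that algorithm for all comparison vectors and all numbers of mistakes at once. The price is a factor $2+\varepsilon$ in the number of mistakes and an additive term independent of that number. The factor 2 is optimal. We also give an explicit link function that replaces the squared radius $R^2$ in the Perceptron's average margin bound by $Rr$, where $r$ is the second radius of the domain, up to constants and a lower order term. The resulting bound is optimal up to a constant on every symmetric convex domain, and no worst-case regret bound yields it through the usual conversion.

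## 1 Introduction

Let the Perceptron start from the zero vector and run on examples $(x_t,y_t)\in\mathbb R^n\times\{-1,+1\}$ with $\|x_t\|_2\le R$. Let $\mathcal M$ be the trials on which it errs. Gentile and Warmuth [GW98] assess a comparison vector $u$ by its *average margin*

$$\hat\gamma_{u,\mathcal M}=\frac1{|\mathcal M|}\sum_{t\in\mathcal M}y_t\,u\cdot x_t ,$$

and show that, whenever this is positive,

$$|\mathcal M|\le \frac{R^2\|u\|_2^2}{\hat\gamma_{u,\mathcal M}^2}.\tag{1}$$

The examples need not be separable. Bound (1) follows from their main theorem, which concerns the *general additive algorithms* (see also [GLS01]). Such an algorithm has a link function $\mathbf f$ and a learning rate $\eta$, and after a mistake it adds $\eta y_tx_t$ to $\mathbf f(w_t)$. With $d_{\mathbf f}$ the Bregman divergence of the link, Theorem 3 of [GW98] reads

$$\sum_{t\in\mathcal M}y_t(u\cdot x_t-w_t\cdot x_t)\le\frac1\eta\Big(d_{\mathbf f}(u,w_1)+\sum_{t\in\mathcal M}d_{\mathbf f}(w_t,w_{t+1})\Big).\tag{2}$$

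Average margin bounds result from discarding the terms $-y_tw_t\cdot x_t\ge0$ and estimating the divergences. This leaves open how small the right side can be made, and whether an algorithm of another kind could do much better.

Later work produced bounds for other links and losses [Gen03, MR13], and for algorithms whose link changes over time [CCG05, OCC15]. Cesa-Bianchi and Lugosi [CL03] placed the additive algorithms in the framework of Blackwell [Bla56].

The results closest to ours concern *regret* rather than mistakes. Building on Pisier [Pis75], Srebro, Sridharan and Tewari [SST11] showed that mirror descent attains every achievable power-law regret rate up to logarithmic factors. Gatmiry, Schneider and Jegelka [GSJ24] attained the optimal coefficient of $\sqrt T$ up to a constant. Both papers fix a symmetric set of comparison vectors, take the worst case over that set, and tune the step size to the horizon. Foster, Rakhlin and Sridharan [FRS18] handle bounds that depend on the comparison vector. Their algorithms store sufficient statistics and solve a minimax problem in each trial, and need not be additive with a fixed link. For realizable sequences, Hanneke, Livni and Moran [HLM21] show that simple hypotheses suffice for nearly optimal mistake bounds.

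We replace the right side of (2) by the performance of an arbitrary algorithm $\mathcal A$. Let $h_k^{\mathcal A}(u)$ be the largest total margin that $u$ can have on the mistakes of $\mathcal A$, over sequences on which $\mathcal A$ makes at most $k$ mistakes. Theorem 5 provides one link function such that

$$\sum_{t\in\mathcal M}y_t\,u\cdot x_t\le\frac1\eta\Big(h^{\mathcal A}_{c\eta|\mathcal M|}(u)+C\|u\|_*\Big)\tag{3}$$

for every sequence, every $u$ and every $\eta\in(0,1]$. Here $\|u\|_*$ is the largest margin that $u$ can have on a single example. One may take $(c,C)=(2+\varepsilon,\,25n/\varepsilon)$, or the dimension-free pair $(3+\varepsilon,\,25/\varepsilon)$. No $c<2$ works. Thus changing links, restarts, memory, nonlinear predictions and randomization can all be traded for a fixed link, with no tuning.

Regret bounds cannot give (3), because some achievable margin bounds are much smaller than anything they imply. This happens already in the setting of (1). Let $r\le R$ be the largest distance of a point of the domain from the line through a longest vector of the domain. For instance, $r\ll R$ for uncentered data with a large common offset. Theorem 8 gives an explicit link, with $O(n)$ time per trial, for which

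$$|\mathcal M|\le\frac{144\,Rr\,\|u\|_2^2}{\hat\gamma_{u,\mathcal M}^2}+\frac{26\,R\,\|u\|_2}{\hat\gamma_{u,\mathcal M}}.\tag{4}$$

This is never more than a constant times (1). It is of the order of the square root of (1) when $r\|u\|_2\le\hat\gamma_{u,\mathcal M}$.

For deterministic algorithms, keeping $\sum_{t\in\mathcal M}y_tx_t$ small is Spencer's balancing game [Spe77]. In fixed dimension, long balancing games converge to curvature flows [KS06, GK26]. A convex plane curve vanishes under this flow in time proportional to its area [GH86], so these works already point to the product $Rr$ for planar ellipses and long horizons. That picture suggested our explicit link. Our bounds hold at every horizon and in every dimension, and the proofs do not use the flow.

## 2 Preliminaries and the margin profile

Let $n\ge2$. The *instance domain* $\mathcal X\subset\mathbb R^n$ is compact and convex, has nonempty interior, and satisfies $\mathcal X=-\mathcal X$. It is the unit ball of a norm $\|\cdot\|$, whose dual is $\|u\|_*=\max_{x\in\mathcal X}u\cdot x$. We fix a centered ellipsoid $\mathcal E$ and a number $\Lambda\ge1$ with

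$$\mathcal E\subseteq\mathcal X\subseteq\sqrt\Lambda\,\mathcal E .$$

By John's theorem [Joh48] this is always possible with $\Lambda\le n$. The inner product and norm with unit ball $\mathcal E$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathcal E}$.

An *algorithm* $\mathcal A$ is any rule that predicts $y_t$ from the earlier examples, the instance $x_t\in\mathcal X$, and its own random bits. For a fixed finite sequence of examples, let $p_t$ be the probability that $\mathcal A$ errs in trial $t$. The *state* of the sequence is

$$(\theta,m)=\Big(\sum_tp_ty_tx_t,\ \sum_tp_t\Big).$$

For a deterministic algorithm, $m=|\mathcal M|$ and $u\cdot\theta=|\mathcal M|\hat\gamma_{u,\mathcal M}$. The *margin profile* of $\mathcal A$ is defined, for real $k\ge0$, by

$$h_k^{\mathcal A}(u)=\sup\{u\cdot\theta:\ (\theta,m)\text{ is a state and }m\le k\}.$$

It is the smallest bound on the total margin that holds for $\mathcal A$, depends only on $u$ and the expected number of mistakes, and is nondecreasing in the latter.

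Let $\mathcal S$ be the closure of the set of states. We use only three facts about it.

**Lemma 1** *The set $\mathcal S$ contains $(0,0)$, and every $(\theta,m)\in\mathcal S$ has the following properties.*

*(a) $\|\theta\|\le m$.*

*(b) For each $x\in\mathcal X$ there is $q\in[0,1]$ such that both $(\theta-qx,\,m+q)$ and $(\theta+(1-q)x,\,m+1-q)$ lie in $\mathcal S$.*

*(c) For all $u$ and all $k\ge0$, $\ u\cdot\theta\le h_k^{\mathcal A}(u)+(1+(m-k)_+)\|u\|_*$.*

*Proof.* The empty sequence has state $(0,0)$. Suppose $(\theta,m)$ is the state of a sequence. Part (a) is the triangle inequality. For (b), let $q$ be the probability that $\mathcal A$ next predicts $+1$ on $x$, and append $(x,-1)$ or $(x,+1)$. For (c), take the longest prefix with at most $k$ expected mistakes. It contributes at most $h_k^{\mathcal A}(u)$, and the remaining $p_t$ sum to at most $1+(m-k)_+$. Parts (a) and (c) pass to the closure by continuity, and (b) by compactness of $[0,1]$. $\square$

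We specify links through their inverses. A *potential* is a smooth function $F$ on an open convex set $\Theta\ni0$, with positive definite Hessian, whose gradient maps $\Theta$ onto $\mathbb R^n$. Its *link function* is $\mathbf f=(\nabla F)^{-1}:\mathbb R^n\to\Theta$. This is the gradient of the convex conjugate of $F$, and its Jacobian is positive definite.

The definition in [GW98] requires $\Theta=\mathbb R^n$. We allow a smaller $\Theta$, which the algorithm never leaves. This is needed only when $h_k^{\mathcal A}(u)$ stays bounded in $k$ for some $u\ne0$.

## 3 The algorithms

The left column of the table is the general additive classification algorithm with threshold zero, written in terms of $s_t=\mathbf f(w_t)$. The right column is the special case that achieves (4), and its notation is explained at the end of this section. We put $\operatorname{sign}(0)=+1$.

| **General additive algorithm** | **Two-radius Perceptron** |
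|---|---|
| Start: $s_1=0$ | Start: $s_1=0$ |
| Weight: $w_t=\nabla F(s_t)$ | Weight: $w_t\propto(B\,s_t^\parallel,\ A\,s_t^\perp)$, with $A,B$ computed at $s_t$ |
| Predict $\operatorname{sign}(w_t\cdot x_t)$ | Predict $\operatorname{sign}(w_t\cdot x_t)$ |
| After a mistake: $s_{t+1}=s_t+\eta y_tx_t$ | After a mistake: $s_{t+1}=s_t+y_tx_t$ |
| Otherwise: $s_{t+1}=s_t$ | Otherwise: $s_{t+1}=s_t$ |

**The potential associated with an algorithm.** Fix $\mathcal A$ and $\varepsilon\in(0,1]$. The construction has two versions:

$$\begin{array}{lllll}
\text{(I)}&\lambda=\dfrac{\varepsilon}{10\Lambda},&\delta(v)=1-\|\lambda v/2\|_{\mathcal E}^2,&\kappa=1+\Lambda\lambda,&c=2+\varepsilon;\\[2mm]
\text{(II)}&\lambda=\dfrac{\varepsilon}{10},&\delta(v)=1-\lambda\|v\|,&\kappa=2,&c=3+\varepsilon.
\end{array}$$

An *atom* is a triple $\xi=(\theta,m,v)$ with $(\theta,m)\in\mathcal S$ and $\delta(v)>0$. We call $v$ the *buffer*. In both versions $\|v\|<2/\lambda$. The *position* and *cost* of the atom are

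$$\operatorname{pos}(\xi)=\theta+v,\qquad\phi(\xi)=\frac{(1+\lambda)^m}{\delta(v)}.$$

A *mixture* is a finite family of atoms $\xi_i$ with weights $\pi_i\ge0$ summing to one. Its position and cost are the weighted averages. Define

$$\Phi(s)=\inf\Big\{\sum_i\pi_i\phi(\xi_i):\ \sum_i\pi_i\operatorname{pos}(\xi_i)=s\Big\},\qquad\Theta=\{s:\Phi(s)<\infty\}.$$

Thus $\Phi(s)$ is small when $s$ is close to an average of vectors that $\mathcal A$ reaches with few mistakes. The potential $F$ will be a smooth substitute for $\Phi$.

**Lemma 2** *The set $\Theta$ is open and convex, $\Phi$ is convex, $\Phi\ge\Phi(0)=1$, and $\Phi(s)\ge(1+\lambda)^{\|s\|-2/\lambda}$. The infimum is attained for each $s\in\Theta$, and the sets $\{\Phi\le K\}$ are compact.*

*Proof.* The positions of atoms form an open set, and $\Theta$ is its convex hull. Convexity of $\Phi$ is immediate. Every atom costs at least 1, and $(0,0,0)$ costs exactly 1. By Lemma 1(a),

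$$\phi(\xi)\ge(1+\lambda)^{\|\operatorname{pos}(\xi)\|-2/\lambda}.\tag{5}$$

Jensen's inequality transfers this bound to $\Phi$.

Suppose $s^j\to s$, where $s^j$ is the position of a mixture of cost at most $K+1/j$. By Carathéodory's theorem each mixture can be taken to have $n+2$ atoms. Pass to a subsequence on which the weights converge.

An atom whose weight has a positive limit has bounded cost. Hence $m$, $\theta$ and $v$ are bounded and $\delta(v)$ is bounded away from zero, so a further subsequence converges to an atom. An atom whose weight tends to zero contributes nothing to the position in the limit. Indeed, by (5), for each $\tau>0$ there is $C_\tau$ with $\|\operatorname{pos}(\xi)\|\le\tau\phi(\xi)+C_\tau$ for all atoms.

Therefore $s$ is the position of a mixture of cost at most $K$. This proves attainment and closedness of the sublevel sets. They are bounded by the growth estimate. $\square$

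**The two-radius Perceptron.** Let $R=\max_{x\in\mathcal X}\|x\|_2$, and rotate so that the maximum is attained on the first axis. Write $x=(x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^{n-1}$. Put $r=\max_{x\in\mathcal X}\|x^\perp\|_2$ and $\rho=r/(4R)\le1/4$. For $s\in\mathbb R^n$ define

$$P=(s^\parallel)^2,\qquad Q=400R^2+\|s^\perp\|_2^2,\qquad F_{R,r}(s)=\frac{P+Q+\sqrt{(P-Q)^2+4\rho PQ}}{2(1-\rho)}.$$

The number $S=F_{R,r}(s)$ is the unique solution with $S>\max(P,Q)$ of

$$(1-P/S)(1-Q/S)=\rho,\tag{6}$$

and the left side of (6) increases with $S$ in that range. Put $A=S-P$ and $B=S-Q$, so that $AB=\rho S^2$.

The expression under the square root is a positive definite form in $(P,Q)$, and $Q>0$. So $S$ is a smooth convex function of $(P,Q)$. Differentiating $AB=\rho S^2$ gives

$$(A+B-2\rho S)\,dS=B\,dP+A\,dQ,$$

where $A+B\ge2\sqrt\rho\,S>2\rho S$. Both partial derivatives are therefore positive. By the chain rule, $F_{R,r}$ has a positive definite Hessian, and its gradient is a positive multiple of $(Bs^\parallel,As^\perp)$. The gradient is onto because $F_{R,r}(s)\ge\|s\|_2^2/2$. Thus $F_{R,r}$ is a potential with $\Theta=\mathbb R^n$.

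## 4 Relative mistake bounds

A mistake moves the additive algorithm in a direction $z=y_tx_t$ with $w_t\cdot z\le0$. The algorithm $\mathcal A$ need not make the same mistake. The next lemma gets around this by tilting $z$ until $\mathcal A$ must err on it, and storing the tilt in the buffer.

**Lemma 3** *Let $s\in\Theta$, let $w$ be a subgradient of $\Phi$ at $s$, and let $z\in\mathcal X$ satisfy $w\cdot z\le0$. Then*

$$\Phi(s+z)\le\frac{1+\lambda}{1-\kappa\lambda}\,\Phi(s).$$

*Proof.* Take a cheapest mixture $(\pi_i,\xi_i)$ with position $s$ and positive weights. Put $J(\xi)=\phi(\xi)-w\cdot\operatorname{pos}(\xi)$. Every atom satisfies

$$J(\xi)\ge\Phi(\operatorname{pos}(\xi))-w\cdot\operatorname{pos}(\xi)\ge\Phi(s)-w\cdot s=\sum_i\pi_iJ(\xi_i).$$

So each $\xi_i$ minimizes $J$ over all atoms. It suffices to shift the position of any such minimizer by $z$ while multiplying its cost by at most $(1+\lambda)/(1-\kappa\lambda)$.

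Fix a minimizer $(\theta,m,v)$, write $\phi$ for its cost, and put $\delta=\delta(v)$. We have two ways of shifting it.

*First move.* Keep $(\theta,m)$ and replace $v$ by $v'=v+z$.

*Second move.* Suppose $\omega\in\mathcal X$ satisfies $w\cdot\omega>\lambda\phi$, and put $\alpha=\lambda\phi/(w\cdot\omega)\in(0,1)$. For $\alpha'\in(\alpha,1)$, the instance $x=(1-\alpha')z-\alpha'\omega$ lies in $\mathcal X$ and has $w\cdot x<-\lambda\phi$. Let $q$ be given by Lemma 1(b). Minimality and $(1+\lambda)^q\le1+q\lambda$ give

$$0\le J(\theta-qx,m+q,v)-J(\theta,m,v)=\phi\big((1+\lambda)^q-1\big)+q\,w\cdot x\le q(\lambda\phi+w\cdot x).$$

Hence $q=0$, and so $(\theta+x,m+1)\in\mathcal S$. Let $\alpha'\downarrow\alpha$. Since $\mathcal S$ is closed,

$$(\theta+(1-\alpha)z-\alpha\omega,\ m+1)\in\mathcal S .$$

We pair this point with the buffer $v'=v+\alpha(z+\omega)$.

Each move shifts the position by exactly $z$ and raises $m$ by at most one. It remains to choose a move for which

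$$\delta(v')\ge(1-\kappa\lambda)\,\delta.\tag{7}$$

*Version (I).* Put $\omega=\lambda v/2$. Then $\|\omega\|_{\mathcal E}^2=1-\delta$, so $\omega\in\mathcal X$. The derivative of $J$ with respect to the buffer vanishes, which means that

$$w\cdot y=\frac{\lambda\phi}{\delta}\langle\omega,y\rangle\quad\text{for all }y\in\mathbb R^n.$$

In particular $\langle\omega,z\rangle\le0$. Also $\|z\|_{\mathcal E}^2\le\Lambda$.

If $\delta\ge1/2$, the first move gives

$$1-\delta(v')=\|\omega+\lambda z/2\|_{\mathcal E}^2\le1-\delta+\Lambda\lambda^2/4\le1-\delta+\Lambda\lambda^2\delta .$$

If $\delta<1/2$, the second move applies with $\alpha=\delta/(1-\delta)$. Using $\alpha^2\le\alpha\le2\delta$ and $1+\Lambda\le2\Lambda$, we get

$$\begin{aligned}
1-\delta(v')&=\Big\|\Big(1+\frac{\lambda\alpha}2\Big)\omega+\frac{\lambda\alpha}2z\Big\|_{\mathcal E}^2\\
&\le1-\delta+\lambda\alpha(1-\delta)+\frac{\lambda^2\alpha^2}4(1+\Lambda)\\
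&\le1-\delta+\lambda\delta+\Lambda\lambda^2\delta .
\end{aligned}$$

In both cases (7) holds.

*Version (II).* If $v=0$, the first move gives $\delta(v')\ge1-\lambda$. Otherwise put $\omega=v/\|v\|$. The derivative of $J$ with respect to the buffer in direction $\omega$ vanishes, so $w\cdot\omega=\lambda\phi/\delta$. The second move applies with $\alpha=\delta<1$, and $\delta(v')\ge\delta-2\lambda\alpha=(1-2\lambda)\delta$. $\square$

The function $\Phi$ need not be smooth, and we leave a little room for repairing this. Put $b=1+c\ln(1+\lambda)$. In both versions $\kappa\le2$, $\lambda\le\varepsilon/10$ and $c(1-\varepsilon/4)\ge1+\kappa$. Hence

$$c\ln(1+\lambda)\,(1-\kappa\lambda)\ge c\lambda(1-\lambda/2)(1-2\lambda)>c\lambda(1-\varepsilon/4)\ge(1+\kappa)\lambda,$$

which says that $b>(1+\lambda)/(1-\kappa\lambda)$. The next proof uses a standard way of patching together exhaustion functions (compare [Hör66]).

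**Lemma 4** *There is a potential $F$ on $\Theta$ such that $\Phi(s+z)<b\,\Phi(s)$ whenever $s\in\Theta$, $z\in\mathcal X$ and $\nabla F(s)\cdot z\le0$.*

*Proof.* Call $w$ *good at* $s\in\Theta$ if $\Phi(s+z)<b\Phi(s)$ for all $z\in\mathcal X$ with $w\cdot z\le0$. Subgradients are good by Lemma 3. Sums and positive multiples of vectors good at $s$ are good at $s$.

The good pairs $(s,w)$ form an open subset of $\Theta\times\mathbb R^n$. To see this, note that $\Phi$ is continuous on the open set $\Theta$ and infinite outside, so it is upper semicontinuous. Given a convergent sequence of pairs that are not good, any limit point of the violating vectors $z\in\mathcal X$ then violates the condition for the limit pair.

Let $\ell_1,\ell_2,\dots$ be affine functions supporting $\Phi$ at the points of a countable dense subset of $\Theta$. The functions

$$\Psi_j(s)=\frac1j\ln\sum_{i\le j}e^{j\ell_i(s)}+\frac{\|s\|_2^2}j$$

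are smooth on $\mathbb R^n$ and have positive definite Hessians. They converge to $\Phi$ pointwise on $\Theta$. Being convex, they converge uniformly on compact subsets [Roc70, Theorem 10.8].

If $s^j\to s\in\Theta$, the gradients $\nabla\Psi_j(s^j)$ are therefore bounded. Passing to the limit in the gradient inequality shows that their limit points are subgradients of $\Phi$ at $s$. By openness, on any given compact subset of $\Theta$ the gradient of $\Psi_j$ is good everywhere once $j$ is large.

For each integer $k\ge0$, choose $F_k$ among the $\Psi_j$ so that on $\{\Phi\le k+2\}$ its gradient is good and $|F_k-\Phi|<1/4$. Let $\chi$ be a smooth convex function that vanishes on $(-\infty,0]$ and has $\chi'>0$ on $(0,\infty)$. Set

$$F=\sum_{k\ge0}a_k\,\chi(F_k-k),$$

with coefficients $a_k>0$ to be chosen. On $\{\Phi<K\}$ the terms with $k\ge K+1$ vanish. So the sum is locally finite, and $F$ is smooth on $\Theta$. All terms are convex and nonnegative.

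The compact sets $D_k=\{k+\frac12\le\Phi\le k+\frac32\}$ cover $\Theta$. On $D_k$ we have $F_k-k>1/4$, so the $k$th term has a good gradient and a positive definite Hessian there. Choose $a_0,a_1,\dots$ in turn, making $a_k$ so large that:

- $a_k\chi(1/4)\ge k+\frac32$;
- the sum of the terms $0,\dots,k$ has a good gradient on $D_k$.

The second requirement can be met by openness and compactness. Indeed, this gradient divided by $a_k$ tends uniformly on $D_k$ to $\chi'(F_k-k)\nabla F_k$ as $a_k\to\infty$. At each point of $D_k$, every later term has a gradient that is good or zero.

Hence $\nabla F$ is good everywhere, the Hessian of $F$ is positive definite, and $F\ge\Phi$. By Lemma 2, for every $w$ the sublevel sets of $F(s)-w\cdot s$ are compact subsets of $\Theta$. This function therefore has a minimizer, at which $\nabla F=w$. $\square$

Now run the general additive algorithm with this $F$ and any $\eta\in(0,1]$. In a mistaken trial, $z=y_tx_t$ lies in $\mathcal X$ and $\nabla F(s_t)\cdot z\le0$. Convexity and Lemma 4 give

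$$\Phi(s_{t+1})\le(1-\eta)\Phi(s_t)+\eta\Phi(s_t+z)\le\big(1+c\eta\ln(1+\lambda)\big)\Phi(s_t)\le(1+\lambda)^{c\eta}\Phi(s_t).$$

So the algorithm stays in $\Theta$. Its final vector $s=\eta\sum_{t\in\mathcal M}y_tx_t$ satisfies $\Phi(s)\le(1+\lambda)^k$, where $k=c\eta|\mathcal M|$.

Take a cheapest mixture at $s$, with atoms $(\theta_i,m_i,v_i)$. Since $\delta(v_i)\le1$, we have $\sum_i\pi_i(1+\lambda)^{m_i-k}\le1$. The inequality $\tau_+\le e^{\tau-1}$ then gives

$$\sum_i\pi_i(m_i-k)_+\le\frac1{e\ln(1+\lambda)}.$$

Applying Lemma 1(c) to each atom, we obtain

$$u\cdot s\le h_k^{\mathcal A}(u)+\Big(1+\frac1{e\ln(1+\lambda)}+\frac2\lambda\Big)\|u\|_*\le h_k^{\mathcal A}(u)+\frac{5}{2\lambda}\|u\|_* .$$

The last step uses $\lambda\le0.1$ and $\ln(1+\lambda)\ge0.95\lambda$.

Finally, $\Theta$ contains the vector $\theta$ of every state. If $h_k^{\mathcal A}(u)\to\infty$ for all $u\ne0$, then the convex set $\Theta$ lies in no halfspace, and so equals $\mathbb R^n$. We have proved our main result.

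**Theorem 5** *Let $\mathcal A$ be any algorithm on $\mathcal X$, let $\varepsilon\in(0,1]$, and let $(c,C)$ be either $(2+\varepsilon,\,25\Lambda/\varepsilon)$ or $(3+\varepsilon,\,25/\varepsilon)$. There is a link function such that, for every $\eta\in(0,1]$, every finite sequence of examples in $\mathcal X\times\{-1,+1\}$ and every $u\in\mathbb R^n$, the mistaken trials $\mathcal M$ of the general additive algorithm satisfy*

$$\sum_{t\in\mathcal M}y_t\,u\cdot x_t\le\frac1\eta\Big(h^{\mathcal A}_{c\eta|\mathcal M|}(u)+C\|u\|_*\Big).$$

*If $h_k^{\mathcal A}(u)\to\infty$ as $k\to\infty$ for all $u\neq0$, the link is onto $\mathbb R^n$.* $\square$

Take $\eta=1$. In terms of the hinge loss at margin one, the theorem gives

$$|\mathcal M|\le\sum_{t\in\mathcal M}(1-y_tu\cdot x_t)_++h^{\mathcal A}_{c|\mathcal M|}(u)+C\|u\|_* .$$

Suppose next that $h_k^{\mathcal A}(u)\le\sqrt{kD(u)}$ for all $k$. For deterministic $\mathcal A$ this is the mistake bound $D(u)/\hat\gamma^2_{u,\mathcal M}$. For $\alpha,\beta\ge0$, the inequality $m\le\alpha\sqrt m+\beta$ implies $m\le\alpha^2+2\beta$. So whenever $\hat\gamma_{u,\mathcal M}>0$, the additive algorithm has

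$$|\mathcal M|\le\frac{c\,D(u)}{\hat\gamma_{u,\mathcal M}^2}+\frac{2C\|u\|_*}{\hat\gamma_{u,\mathcal M}}.\tag{8}$$

We now show that the factor 2 and the convexity of the domain are needed.

**Proposition 6** *Take $\eta=1$.*

*(i) On the Euclidean unit ball there is a randomized $\mathcal A$ for which no deterministic algorithm satisfies (3) with $c<2$, whatever $C$ is.*

*(ii) If $C$ is a universal constant, Theorem 5 requires $c\ge2$ even for deterministic $\mathcal A$.*

*(iii) On finite symmetric domains, Theorem 5 fails for every pair of universal constants $c,C$.*

*Proof.* (i) We use a rule in the style of defensive forecasting [VTS05]. In state $(\theta,m)$, let $\mathcal A$ predict $+1$ on $x$ with probability $\frac12+2\theta\cdot x$, clipped to $[0,1]$. If its mistake probability $p$ on $(x,y)$ is positive, then $p\le\frac12-2y\,\theta\cdot x$. So $\|\theta\|_2^2$ grows by at most $2py\,\theta\cdot x+p^2\le p/2$, and $h_k^{\mathcal A}(u)\le\|u\|_2\sqrt{k/2}$.

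Against a deterministic algorithm, follow [Spe77]: present a unit instance orthogonal to its current $\theta$, and contradict the prediction. After $m$ trials $\|\theta\|_2=\sqrt m$. With $u=\theta/\sqrt m$, inequality (3) requires $\sqrt m\le\sqrt{cm/2}+C$ for all $m$. Hence $c\ge2$.

(ii) For $N\ge2$, let $V\subset\mathbb R^N$ consist of the vectors with coordinate sum zero, and put $v_i=e_i-\frac1N\mathbf 1\in V$. In $V^N$, let $v_{i,j}$ have $v_i$ in block $j$ and zeros elsewhere. Let $\mathcal X$ be the convex hull of the points $\pm v_{i,j}$. We use the comparison vectors $u=(v_{i_1},\dots,v_{i_N})$, which have $\|u\|_*\le1$.

Let $g(x)$ be the maximum of $u\cdot x$ over these vectors. Then $g(v_{i,j})=1-1/N$ and $g(-v_{i,j})=1/N$. By convexity, $g(x)+g(-x)\le1$ on $\mathcal X$. Let $\mathcal A$ predict $+1$ exactly when $g(-x)\le g(x)$. Each of its mistakes has $g(yx)\le1/2$, so $h_k^{\mathcal A}(u)\le k/2$ for all these $u$.

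Now consider an additive algorithm in trial $j\le N$. Since $\sum_iv_{i,j}=0$, some $i_j$ has $w_j\cdot v_{i_j,j}\le0$, and the algorithm errs on the example $(-v_{i_j,j},-1)$. On these $N$ mistakes, $u=(v_{i_1},\dots,v_{i_N})$ has total margin $N-1$. Thus $N-1\le cN/2+C$ for all $N$, and $c\ge2$.

(iii) Restrict the domain in (ii) to the points $\pm v_{i,j}$. Then $h_k^{\mathcal A}(u)\le k/N$ for the same comparison vectors, and the same sequence forces $N-1\le c+C$. $\square$

We turn to Euclidean bounds, where the link can be written down.

**Lemma 7** *If $z\in\mathcal X$ and $\nabla F_{R,r}(s)\cdot z\le0$, then $F_{R,r}(s+z)\le F_{R,r}(s)+72Rr$.*

*Proof.* Let $\tau$ minimize $F_{R,r}(s+\tau z)$ over $[0,1]$. If $\tau=1$ we are done. Otherwise the derivative vanishes at $\tau$, and it suffices to treat the point $s+\tau z$ and the step $(1-\tau)z$. We may therefore assume $\nabla F_{R,r}(s)\cdot z=0$.

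With $P,Q,S,A,B$ computed at $s$, this assumption lets us define

$$a=\frac{2s^\parallel z^\parallel}{A}=-\frac{2s^\perp\cdot z^\perp}{B},\qquad\beta=\frac{Rr}{B}.$$

From $AB=\rho S^2$ and $A\le S$ we get $B\ge\rho S$. Also $S\ge400R^2$ and $\|s^\perp\|_2\le\sqrt S$. Consequently

$$\beta\le\frac{4R^2}{S}\le\frac1{100},\qquad|a|\le\frac{2r\sqrt S}{B},\qquad a^2\le\frac{4r^2}{\rho B}=16\beta .$$

We claim that $(z^\parallel)^2\le2\beta A$.

- If $P\ge S/4$, then $|z^\parallel|\le|a|A/\sqrt S\le2rA/B$. Multiplying by $|z^\parallel|\le R$ gives the claim.
- If $P<S/4$, then $A>3S/4$, so $B/A=\rho S^2/A^2\le r/R$. Hence $(z^\parallel)^2\le R^2\le\beta A$.

We also have $\|z^\perp\|_2^2\le r^2\le\beta B$. Put $a'=a+2\beta$. The values of $P$ and $Q$ at $s+z$ then satisfy

$$P^+\le P+a'A,\qquad Q^+\le Q-aB+\beta B.$$

With $\Delta=36Rr=36\beta B$, it follows that

$$U:=S+\Delta-P^+\ge A(1-a'),\qquad U':=S+\Delta-Q^+\ge B(1+a'+33\beta).$$

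Since $|a'|\le4\sqrt\beta+2\beta\le4.2\sqrt\beta\le0.42$, both numbers are positive. Moreover

$$\frac{UU'}{AB}\ge1-a'^2+33\beta(1-a')\ge1-17.64\,\beta+19.14\,\beta\ge1 .$$

As $\sqrt\rho\le1/2$, we conclude that

$$\sqrt{(U+\Delta)(U'+\Delta)}\ge\sqrt{UU'}+\Delta\ge\sqrt\rho\,S+\Delta\ge\sqrt\rho\,(S+2\Delta).$$

So at the point $s+z$, the left side of (6) is at least $\rho$ when evaluated at $S+2\Delta$. By monotonicity, $F_{R,r}(s+z)\le S+2\Delta$. $\square$

**Theorem 8** *On every sequence of examples, the two-radius Perceptron satisfies*

$$\Big\|\sum_{t\in\mathcal M}y_tx_t\Big\|_2^2\le(26R)^2+144\,Rr\,|\mathcal M|,$$

*and hence (4) holds whenever $\hat\gamma_{u,\mathcal M}>0$. Conversely, for every algorithm $\mathcal A$ on $\mathcal X$ and every integer $k\ge1$,*

$$\sup_{\|u\|_2\le1}h_k^{\mathcal A}(u)\ge\max\Big\{\frac R2,\ \frac{\sqrt{Rrk}}9\Big\}.$$

*Proof.* We have $F_{R,r}(0)=400R^2/(1-\rho)\le1600R^2/3$ and $\|s\|_2^2\le2F_{R,r}(s)-400R^2$. Summing Lemma 7 over the mistakes gives the first inequality. Its left side is at least $|\mathcal M|^2\hat\gamma_{u,\mathcal M}^2/\|u\|_2^2$. For $\alpha,\beta\ge0$, the inequality $m^2\le\alpha m+\beta^2$ implies $m\le\alpha+\beta$, and (4) follows.

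For the converse, call the supremum $H$. Every state with $m\le k$ has $\|\theta\|_2\le H$. Below we always choose a label on which $\mathcal A$ errs with probability $p\ge1/2$. One trial on the instance $Re_1$ shows that $H\ge R/2$.

Take $x\in\mathcal X$ with $\|x^\perp\|_2=r$, and rotate the last $n-1$ coordinates so that $(0,x^\perp)=re_2$. Averaging $x$ with $-x^\parallel e_1\in\mathcal X$ shows that $\frac r2e_2\in\mathcal X$. For $k$ trials, in state $(\theta,m)$, present

$$x=\frac R2e_1-\frac{r\,(\theta\cdot e_1)}{4H}\,e_2 .$$

This instance lies in $\mathcal X$ because $|\theta\cdot e_1|\le H$. It is orthogonal to the gradient of

$$\psi(\theta)=(\theta\cdot e_1)^2+\frac{4RH}r\,\theta\cdot e_2 .$$

So each trial raises $\psi$ by $p^2R^2/4\ge R^2/16$. At the end,

$$\frac{kR^2}{16}\le\psi(\theta)\le H^2+\frac{4RH^2}r\le\frac{5RH^2}r,$$

which gives $H^2\ge Rrk/80$. $\square$

For unit comparison vectors, the optimal total margin after $m$ mistakes is therefore of order $R+\sqrt{Rrm}$ on every symmetric convex domain.

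To compare this with regret analysis, suppose the weights $w_t$ are chosen deterministically before $y_t$ is seen. Suppose also that

$$\sum_{t\le m}y_t(u-w_t)\cdot x_t\le\operatorname{Reg}_m(u)$$

for all $u$ and all sequences of $m$ examples, where $\operatorname{Reg}_m(u)$ may be $+\infty$. The usual conversion runs the algorithm on mistakes only, discards the activations and rescales $u$. It bounds the total margin by $G_m(u)=\inf_{\mu>0}\operatorname{Reg}_m(\mu u)/\mu$. The standard random-label argument limits how small this can be.

**Proposition 9** *For every $u$, $\ \max\{G_m(u),G_m(-u)\}\ge\|u\|_*\sqrt m/6$.*

*Proof.* Repeat an instance $x$ with $u\cdot x=\|u\|_*$, and draw the labels independently and uniformly. Put $Y=\sum_ty_tu\cdot x$ and $W=\sum_ty_tw_t\cdot x$, so that $\mathbb EW=0$. Taking expectations shows that $\operatorname{Reg}_m\ge0$.

Let $a>\max\{G_m(u),G_m(-u)\}$. There are $\mu,\mu'>0$ such that always $W\ge\mu(Y-a)$ and $W\ge\mu'(-Y-a)$. By symmetry assume $\mu\ge\mu'$. Using the first inequality when $Y\ge a$ and the second otherwise, we get $W\ge\mu'(|Y|-3a)$. By Hölder's inequality,

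$$3a\ge\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\|u\|_*\sqrt{m/3}$$

for $u\ne0$. The case $u=0$ is trivial. $\square$

For $u=e_1$ the lower bound is $R\sqrt m/6$. Once $m\ge R/r$, Theorem 8 improves on every worst-case bound for unit vectors obtained in this way by a factor of order $\sqrt{R/r}$.

Our last application is to the setting of normalized Winnow, where $\mathcal X=\{x:\|x\|_\infty\le X_\infty\}$ and the bound of [GW98] needs a tuned learning rate. Fix a probability vector $\nu$. Negrea et al. [NBC+21, Example 3] give an algorithm for expert losses in $[0,1]$ whose regret is at most

$$2\sqrt{(T+1)(1+\mathrm{KL}(u\|\nu))}+\sqrt{8T}$$

for all $T$ and all probability vectors $u$. Let $\mathcal A$ predict with the weights of that algorithm, updating on mistakes only with the losses $(1-y_tx_{t,i}/X_\infty)/2$. Then $h_k^{\mathcal A}(u)\le\sqrt{kD(u)}$ with $D(u)=128X_\infty^2(1+\mathrm{KL}(u\|\nu))$. By (8) with $(c,C)=(4,25)$, one link with $\eta=1$ achieves

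$$|\mathcal M|\le\frac{512\,X_\infty^2\,(1+\mathrm{KL}(u\|\nu))}{\hat\gamma_{u,\mathcal M}^2}+\frac{50\,X_\infty}{\hat\gamma_{u,\mathcal M}}$$

for all probability vectors $u$ with positive average margin. The rate is inherited from [NBC+21]. Theorem 5 adds that a fixed link and a fixed learning rate attain it.

**Conclusions:** On symmetric convex domains, every worst-case average margin bound is attained by a general additive algorithm, up to an additive term and a factor in the number of mistakes arbitrarily close to the optimal value 2. Theorem 5 compares margin profiles only. It does not transfer bounds that use further information, such as the minimum margin or the spectrum of the observed instances. Its link need not be efficiently computable, unlike that of Theorem 8. When $C$ must be independent of the dimension, the best factor lies between 2 and 3, and we have not determined it.
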